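# Sequencing depth and the computational limit of single-cell imputation

Claude

*Autonomous unpublished manuscript*

Single-cell RNA-seq counts are often imputed and then analysed as if they were free of noise. How deeply must cells be sequenced for one nonnegative imputed matrix to have the correct means and covariances? We answer this question in the worst case over cell populations, for bounded expression levels and Poisson counts at a common depth of $t$ reads per cell per gene. With unlimited computation, depth one suffices. In polynomial time, we reduce the error to the sampling error plus $O(t^{-2}\log^2 2t)$, compared with order $1/t$ for raw counts. Unless NP = RP, no polynomial-time method gets below order $t^{-2}$ with polynomially many cells. Under this assumption, for a per-gene budget $B$ polynomial in the number of genes, efficient imputation has optimal depth $B^{1/5}$ and optimal error $B^{-2/5}$, up to logarithmic factors.

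---

A single-cell RNA sequencing experiment must divide its reads among its cells. Zhang, Ntranos and Tse¹ showed that about one read per cell per gene is optimal for moments, covariances and related quantities. Their recommendation requires each quantity to be computed by its own noise-aware empirical Bayes (EB) estimator, because the plug-in estimator is biased at that depth.

Most analysis software, however, takes an expression matrix as its input. This has motivated imputation methods²⁻⁴, which replace the counts by a denoised matrix on which ordinary statistics are then computed. If imputation could be done well enough, the one-read rule would carry over to this way of working. Can it?

The difficulty is well documented, but its cause has been unclear. Benchmarks find that imputation can introduce false signals⁵˒⁶, and corrections after denoising have been proposed⁷. Constrained Bayes methods⁸⁻¹⁰ restore the covariance by an affine map, which need not preserve nonnegativity. Jaffe, Ignatiadis and Sen¹⁰ also treat general constraints, starting from an estimate of the latent distribution. Liang¹¹ obtains higher-order distributional accuracy for additive noise and smooth densities. Kim, Kubal and Schiebinger¹² study the budget allocation for the empirical distribution of raw counts. These works do not determine what an efficient method can achieve for an arbitrary population with many genes.

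In this work we determine that limit for means and covariances, up to a factor logarithmic in the depth. An accurate imputed matrix can be obtained at depth one, but finding it is NP-hard. Efficient methods can improve the bias from $1/t$ to about $1/t^2$ and, in the worst case, no further. Their optimal depth therefore grows with the budget.

The closest precedent is in privacy, where Ullman and Vadhan¹³ showed, assuming one-way functions, that synthetic data are hard to generate even for statistics that are easy to release. Here there is no privacy requirement, and the obstruction comes from sequencing noise.

## Results

**Model overview.** We use the hierarchical model of ref. 1 with fixed size factors and bounded expression. For cells $c=1,\dots,n$ and genes $g=1,\dots,G$,

$$X_c\overset{\text{i.i.d.}}{\sim}P\ \text{ on }[0,1]^G,\qquad Y_{cg}\mid X_c\sim\mathrm{Poi}(tX_{cg})\ \text{ independently}.\tag{1}$$

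A gene with mean expression of order one receives on the order of $t$ reads per cell. The budget per gene is $B=nt$. An imputation method turns $Y$ into a nonnegative matrix, and we measure the largest error among its means and second moments. These determine the coefficients of variation (CVs) and Pearson correlations used for feature selection and gene networks.

**Budget allocation for imputation.** There are three different tradeoffs (Table 1). Raw counts satisfy $\mathbb E(Y_{cg}/t)^2=\mathbb EX_{cg}^2+\mathbb EX_{cg}/t$, and balancing this bias against the sampling error gives the first row. The other rows are Theorems 1–3 in Methods.

**Table 1. Worst-case error in means and second moments.** Logarithmic factors are omitted and $B$ is a fixed power of $G$. Optimality in the second row assumes NP ≠ RP.

| Matrix analysed | Error remaining with many cells | Optimal depth | Optimal error |
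|---|---|---|---|
| Raw counts $Y/t$ | $t^{-1}$ | $B^{1/3}$ | $B^{-1/3}$ |
| Polynomial-time imputation | $t^{-2}$ | $B^{1/5}$ | $B^{-2/5}$ |
| Unrestricted imputation | none | $1$ | $B^{-1/2}$ |

In particular, at any fixed depth, the worst-case error of an efficient method stays above a constant along infinitely many $G$. The EB estimates of the same moments converge at rate $\sqrt{\log G/n}$.

**A near-optimal imputation method.** Our method processes the cells one at a time and tracks how far the imputed moments have drifted from their EB estimates. For each new cell, a semidefinite program chooses a mean and covariance that are compatible with its counts and counteract the drift. A nonnegative profile is then drawn with that mean and almost that covariance.

The last step uses a Gaussian scale mixture with tails of order $w^{-4}$. These tails are heavy enough for a nearly silent gene to carry its required correlations. They are also light enough that keeping a highly expressed gene nonnegative costs little.

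**Why efficient methods cannot do better.** We encode a solution of a constraint satisfaction problem in genes expressed at level about $1/t$. Nonnegativity and second moments accurate to order $t^{-2}$ force some imputed cell to contain an almost valid solution. The counts, however, reveal a constant fraction of the encoding in every cell. We construct an encoding for which this leakage can be simulated without knowing a solution. An accurate imputation method, run on simulated counts, would then solve an NP-complete problem.

## Discussion

The one-read rule and the practice of imputing first are incompatible in the worst case. The obstruction applies to every polynomial-time method, whatever its statistical model. One can keep shallow sequencing and estimate each statistic from the counts, or sequence more deeply and obtain a single matrix. Any guarantee better than ours by more than a logarithmic factor must restrict the population.

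The hard populations are artificial, so the result does not show that a given method fails on a given tissue. Our algorithm solves one semidefinite program per cell and has not been tested on data. We do not treat unknown size factors, saturation or unequal depths.

Nonnegativity is essential to the lower bound for second moments. With negative values allowed, any positive semidefinite estimate of the covariance can be realised. The same lower bound returns, however, once fourth moments must also be preserved.

Two gaps remain. Our bounds for second moments differ by a factor $\log^2 2t$. For higher moments, we place the limit only between $t^{-2}$ and $t^{-3/2}$, up to logarithms.

## Methods

**Model.** In (1), $t$ is a positive integer known to the method, $G\ge4$, and $P$ is arbitrary. As in the technical remark of ref. 1, we do not require expression levels to sum to a constant.

An *imputation method* is a possibly randomized algorithm that maps $(Y,t)$ to a nonempty list of vectors in $[0,\infty)^G$. Their empirical distribution is $\hat P$. The lower bounds allow any number of output vectors and require no correspondence with the input cells. Polynomial time means polynomial in $n$, $G$, $t$ and the input length.

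**Quantities to preserve.** Write $Pf=\mathbb E_Pf(X)$ and

$$\mathcal E_k=\max\{|\hat Pf-Pf|:\ f\text{ is a monomial of degree }1,\dots,k\}.$$

Let $\mathcal E_{k,\kappa}$ be the same maximum with the functions $e^{-\kappa x_g}$ and $e^{-\kappa(x_g+x_h)}$, $g\ne h$, also included. Their expectations are the inactive probabilities of ref. 1.

Call $P$ *well expressed* if every gene has mean at least $1/3$ and variance at least $1/6$. For such $P$, the error $\mathcal E_2$ is within a constant factor of the largest error among means, CVs and Pearson correlations, once either is below a small constant.

**Optimal budget allocation.** The first theorem shows that there is no statistical obstacle to imputation.

**Theorem 1** (Unrestricted imputation). *For all $t\ge1$ and $n\ge\log G$,*

$$\inf_{\text{methods}}\ \sup_P\ \mathbb E\,\mathcal E_2\asymp\sqrt{\frac{\log G}{n}},$$

*with absolute constants.*

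**Theorem 2** (Efficient imputation). *Fix $k\ge2$ and $\kappa>0$, and put $\tau=8\log(2t)/t$. There is a polynomial-time method, returning one profile $\hat X_c\in[0,C]^G$ per cell, such that for all $P$, $t\ge1$ and $n\ge\log G$,*

$$\mathbb E\,\mathcal E_2\le C\Big(\sqrt{\tfrac{\log G}{n}}+\tau^2\Big),\qquad \mathbb E\,\mathcal E_{k,\kappa}\le C\Big(\sqrt{\tfrac{\log G}{n}}+\tau^{3/2}\Big).$$

*Moreover, $\mathbb E(\hat X_{cg}-X_{cg})^2\le C\tau$ for all $c,g$. The constant $C$ depends only on $k$ and $\kappa$.*

**Theorem 3** (Computational limit). *Assume NP ≠ RP. There is an absolute constant $c>0$ with the following properties.*

*(a) For every polynomial-time imputation method and every $b>0$, there are infinitely many $G$ such that, for all $1\le n,t\le G^b$, some well-expressed $P$ gives $\Pr(\mathcal E_2\ge c/t^2)\ge1/2$.*

*(b) If the method may output negative values, the same holds with $\mathcal E_4$ in place of $\mathcal E_2$, for some $P$ whose gene means are all at least $1/3$.*

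**Corollary.** *Fix $b>0$ and let $B=\lceil G^b\rceil$. Depth $t=\lceil B^{1/5}\rceil$ permits polynomial-time imputation with $\sup_P\mathbb E\mathcal E_2=O(B^{-2/5}\log^2B)$. If NP ≠ RP, then for every polynomial-time method there are infinitely many $G$ for which every design with $nt\le B$ has*

$$\sup_P\mathbb E\,\mathcal E_2\ge c\max\{t^{-2},\sqrt{t/B}\}\ge cB^{-2/5}.$$

The proofs are in Supplementary Notes 1–4.

## Supplementary Note 1: Unrestricted imputation

In Notes 1 and 2, constants depend only on $k$ and $\kappa$. Let $\mathcal F$ consist of the functions defining $\mathcal E_{k,\kappa}$ and their negatives, so that $\log|\mathcal F|\le C\log G$. Put $\lambda=\sqrt{\log G/n}\le1$.

**EB estimates.** Each $f\in\mathcal F$ has an estimator $U_f(Y)$ with $\mathbb E[U_f\mid X]=f(X)$. To obtain it, replace $x_g^j$ by $Y_g(Y_g-1)\cdots(Y_g-j+1)/t^j$, and replace $e^{-\kappa x_g}$ by $(1-\kappa/t)^{Y_g}$. Since $t\ge1$ and $X_g\le1$, we have $\mathbb E[U_f^2\mid X]\le C$.

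Let $\bar U_f$ be $U_f$ clipped to $[-1/\lambda,1/\lambda]$. As $|\bar U_f-U_f|\le\lambda U_f^2$,

$$|\mathbb E[\bar U_f\mid X]-f(X)|\le C\lambda,\qquad \mathbb E[\bar U_f^2\mid X]\le C,\qquad \lambda|\bar U_f|\le1.\tag{2}$$

It follows that $\mathbb E\exp\{\pm\lambda(\bar U_f-Pf)\}\le e^{C\lambda^2}$. For $\hat\mu_f=n^{-1}\sum_c\bar U_f(Y_c)$, the exponential maximal inequality gives

$$\mathbb E\max_{f\in\mathcal F}|\hat\mu_f-Pf|\le\frac{\log(2|\mathcal F|)+Cn\lambda^2}{n\lambda}\le C\lambda.\tag{3}$$

**Proof of Theorem 1.** Take $k=2$ and $\kappa=1$. Choose $n$ points of $[0,1]^G$ whose empirical distribution minimizes $\max_f|\hat Pf-\hat\mu_f|$. The true cells are one candidate, and their empirical moments are within $C\lambda$ of the $Pf$, uniformly in $f$, in expectation. The upper bound follows from (3) and the triangle inequality.

For the lower bound, reveal the $X_c$. Let the genes be independent Bernoulli$(1/2)$, except for one uniformly chosen gene with mean $1/2+\lambda/4$. The mutual information between its index and the data is at most $4n(\lambda/4)^2=(\log G)/4$. By Fano's inequality, every rule misidentifies it with probability at least $1/4$. An imputation with $\mathcal E_2<\lambda/8$ would identify it. ∎

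## Supplementary Note 2: The imputation algorithm

Note that $t^{-2}\le\tau^2$ and $\tau\le6$.

**Nonnegative rounding.** Gaussian rounding with truncation is a standard device¹⁵. The next lemma adapts it to a one-sided constraint, using heavy tails.

**Lemma 1.** *Let $m\in[0,1]^G$ and $\Gamma\succeq0$ satisfy $\Gamma_{gg}\le\tau m_g$ for all $g$. One can efficiently sample $V\in[0,C]^G$ with*

$$\mathbb EV=m,\qquad|\mathrm{Cov}(V_g,V_h)-\Gamma_{gh}|\le C\tau^2,\qquad\mathbb E|V_g-m_g|^3\le C\tau^{3/2}.$$

*Proof.* Put $s_g=\sqrt{\Gamma_{gg}}$. If $s_g=0$ or $m_g\le\tau^2$, set $V_g=m_g$. For such a gene, $|\Gamma_{gh}|\le s_gs_h\le\tau^2$ for all $h$, as required.

Draw $Z\sim N(0,\Gamma)$ and an independent $R\ge2^{-1/2}$ with $\Pr(R>r)=1/(4r^4)$, so that $\mathbb ER^2=1$. For each remaining gene put $W_g=RZ_g/s_g$, and drop the subscript. The variable $W$ is symmetric, with $\mathbb EW^2=1$ and $\mathbb E|W|^3\le C$. The Gaussian fourth moment gives $\Pr(|W|>w)\le\frac34w^{-4}$. Considering the event $Z_g\ge s_g$ gives a matching lower bound. Thus, for $w\ge1$,

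$$\mathbb E[W^2;|W|>w]\le\tfrac32w^{-2},\qquad\Pr(W>w)\ge cw^{-4}.$$

*Case $s\le m/4$.* Put $w=m/(2s)\ge2$ and $\beta=\mathbb E[W^2;|W|\le w]\ge5/8$. Define

$$V=m+sW\mathbf 1\{|W|\le w\}/\beta.$$

Then $0\le V\le2m$ and $\mathbb E|V-m|^3\le Cs^3\le C\tau^{3/2}$. Also

$$\mathrm{Var}\,V-s^2=s^2(1-\beta)/\beta\le10s^4/m^2\le10\tau^2.$$

*Case $s>m/4$.* Put $w=4s/m>1$, $\pi=\Pr(W>w)$ and $\theta=s/(m\,\mathbb E[W\mid W>w])\le1/4$. Define

$$V=m(1-\theta)+m\theta\,\mathbf 1\{W>w\}/\pi.$$

Then $\mathrm{Var}\,V\le m^2/\pi\le Cs^4/m^2\le C\tau^2$. Since $m>\tau^2$, we have $0\le V\le m+C\tau^2/m\le C$. Hence $\mathbb E|V-m|^3\le C\tau^2\le C\tau^{3/2}$.

In both cases $\mathbb EV=m$ and $\mathbb E[WV]=s$. The residual $e_g=V_g-m_g-RZ_g$ is therefore centred and orthogonal to $RZ_g$, and

$$\mathbb Ee_g^2=\mathrm{Var}\,V_g-s_g^2\le C\tau^2.$$

The residual is a function of $(R,Z_g)$, and $\mathbb E[Z_h\mid R,Z_g]$ is a constant multiple of $Z_g$. So $e_g$ is orthogonal to every $RZ_h$. It follows that $\mathrm{Cov}(V_g,V_h)=\Gamma_{gh}+\mathbb Ee_ge_h$, and Cauchy–Schwarz finishes the proof. ∎

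**Imputing one cell.** Let $\epsilon_f=\tau^2$ if $f$ is a polynomial of degree at most two, and $\epsilon_f=\tau^{3/2}$ otherwise.

**Lemma 2.** *Let $q=\sum_{f\in\mathcal F}p_ff$ be a convex combination. Given $q$ and independent counts $Y_g\sim\mathrm{Poi}(tx_g)$, one can efficiently sample $V\in[0,C]^G$ such that, for every $x\in[0,1]^G$,*

$$\mathbb E\,q(V)\le q(x)+C_1\sum_fp_f\epsilon_f,\qquad\mathbb E(V_g-x_g)^2\le C\tau.$$

*Proof.* For $Y\sim\mathrm{Poi}(\mu)$, the Chernoff bound and the inequality $y\log(y/\mu)-y+\mu\ge(\sqrt y-\sqrt\mu)^2$ give $\Pr(|\sqrt Y-\sqrt\mu|>r)\le2e^{-r^2}$. Hence the interval

$$[\ell_g,u_g]=\Big\{z\in[0,1]:\ \big|\sqrt z-\sqrt{\min(Y_g/t,1)}\big|\le\sqrt\tau/2\Big\}$$

misses $x_g$ with probability at most $t^{-2}$. It satisfies $(\sqrt{u_g}-\sqrt{\ell_g})^2\le\tau$ and $u_g-\ell_g\le2\sqrt\tau$. Let $\bar x$ be the projection of $x$ onto the product of these intervals.

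Let $q^*$ be the second-order Taylor polynomial of $q$ at $\ell$. Minimize

$$L(m,\Gamma)=q^*(m)+\tfrac12\langle\nabla^2q^*,\Gamma\rangle$$

subject to

$$\Gamma\succeq0,\qquad\Gamma_{gg}\le(m_g-\ell_g)(u_g-m_g)\ \text{ for all }g.$$

This is a semidefinite program in $m$ and $\Gamma+mm^\top$. After rescaling each interval to $[-1,1]$, its feasible set lies between two balls whose radii have polynomial ratio. So a feasible solution within $\tau^2$ of the optimum can be found in polynomial time.

The constraints force $m_g\in[\ell_g,u_g]$. Since $(m_g-\sqrt{\ell_gu_g})^2\ge0$, they also give

$$\Gamma_{gg}\le m_g(\sqrt{u_g}-\sqrt{\ell_g})^2\le\tau m_g.$$

Draw $V$ by Lemma 1. The pair $(\bar x,0)$ is feasible, and the entries of $\nabla^2q^*$ have absolute sum at most $C$. Therefore

$$\mathbb E[q^*(V)\mid Y]\le L(m,\Gamma)+C\tau^2\le q^*(\bar x)+C\tau^2.$$

Each $f$ involves at most $k$ genes and has bounded first three derivatives on $[0,C]^G$. Both $\mathbb E|V_g-\ell_g|^3$ and $|\bar x_g-\ell_g|^3$ are at most $C\tau^{3/2}$. Replacing $q^*$ by $q$ on both sides thus costs at most $Cp_f\tau^{3/2}$ for each $f$, and nothing for $f$ of degree at most two. Finally, $\mathbb E|q(\bar x)-q(x)|\le Ct^{-2}$. This proves the first bound.

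The second follows from $\mathrm{Var}(V_g\mid Y)\le C\tau$, $|m_g-\bar x_g|\le2\sqrt\tau$ and $\mathbb E(\bar x_g-x_g)^2\le t^{-2}$. ∎

**Proof of Theorem 2.** We run multiplicative weights over the statistics and generate records as responses, as in ref. 14. For $c=1,\dots,n$, set

$$p_{cf}\propto\exp\Big(\lambda\sum_{j<c}D_{jf}\Big).$$

Obtain $\hat X_c$ by applying Lemma 2 to $Y_c$ and $\sum_fp_{cf}f$. Then record

$$D_{cf}=f(\hat X_c)-\bar U_f(Y_c)-C_1\epsilon_f.$$

Condition on the first $c-1$ cells and their imputations. The weights are then fixed, so Lemma 2 and (2) give

$$\mathbb E\sum_fp_{cf}D_{cf}\le C\lambda,\qquad\mathbb ED_{cf}^2\le C,\qquad\lambda|D_{cf}|\le C.$$

Let $\Pi_c=\sum_f\exp(\lambda\sum_{j\le c}D_{jf})$. Using $e^z\le1+z+Cz^2$ for bounded $z$, we get $\mathbb E\Pi_c\le(1+C\lambda^2)\mathbb E\Pi_{c-1}$. By Jensen's inequality,

$$\mathbb E\max_f\frac1n\sum_cD_{cf}\le\frac{\log|\mathcal F|+Cn\lambda^2}{n\lambda}\le C\lambda.$$

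The family $\mathcal F$ is closed under negation. Together with (3), this yields

$$\mathbb E\max_f\big\{|\hat Pf-Pf|-C_1\epsilon_f\big\}\le C\lambda,$$

which gives both moment bounds. The bound for individual cells is part of Lemma 2. Carrying out the numerical steps to sufficiently small inverse-polynomial error changes only the constants. ∎

## Supplementary Note 3: An encoding that tolerates random leakage

We need a probabilistically checkable proof that remains secret when a constant fraction of its symbols is revealed at random. Zero-knowledge PCPs go back to ref. 16; see refs. 17 and 18 for constant-query constructions. We prove the version needed here directly. The construction combines bivariate secret sharing¹⁹, repeated compilation against random leakage²⁰, the observation that local transformations preserve secrecy¹⁷, and gap amplification²¹.

**Definitions.** A *system* is a multiset of constraints on variables with finite alphabets. Its *gap* is the minimum fraction of constraints violated by an assignment. It is *standard* if its alphabet is $\Sigma$, each constraint involves at most two variables, and each variable occurs in between $1$ and $d$ constraints. The absolute constants $|\Sigma|\ge3$ and $d\ge4$ are fixed by (F1) and (F2) below.

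A random set $S$ of variables is *$\eta$-sparse* if $\Pr(V_0\subseteq S)\le\eta^{|V_0|}$ for every fixed set $V_0$.

**Proposition 1.** *There are absolute constants $\gamma,\eta_0>0$ and a polynomial-time map from standard systems $\Psi$ with $N$ variables to standard systems $\Psi^*$ with the following properties.*

*(a) If $\Psi$ is unsatisfiable, then $\mathrm{gap}(\Psi^*)\ge\gamma$.*

*(b) If $\Psi$ is satisfiable, there is a distribution $\mathcal D$ on satisfying assignments of $\Psi^*$ that can be simulated as follows. Let $S$ be $\eta_0$-sparse and independent of $x\sim\mathcal D$. A polynomial-time algorithm, given only $\Psi$ and $S$, produces values on $S$ whose joint law with $S$ is within total variation distance $N2^{-N}$ of that of $(S,x|_S)$.*

**Published tools.** We use four results.

**(F1) Assignment testers²¹˒²².** There are an alphabet $\Sigma$ and a constant $\rho>0$ such that any Boolean circuit of size $s\geq 2$ can be converted into $s^{O(1)}$ two-variable constraints over $\Sigma$, on its inputs and auxiliary variables. Every accepted input extends to a satisfying assignment. If an input has relative distance $\delta$ from the accepted inputs, every extension violates at least a fraction $\rho\delta$ of the constraints.

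**(F2) Degree reduction²¹.** Give each occurrence of a variable its own copy, and join the copies by equality constraints along a constant-degree expander. For two-variable constraints, this gives degree at most $d$. It increases the number of constraints, and decreases the gap, by at most constant factors.

**(F3) Preprocessing and powering²¹.** For each even $T$, a standard system can be converted into a system of two-variable constraints with gap at least $c\sqrt T\min(\mathrm{gap},1/T)$. A satisfying assignment is encoded by letting each new variable list the old values within distance $T$ in a bounded-degree graph on copies of the old variables. The size increase, degrees, symbol lengths and constraint circuit sizes are at most $2^{CT}$.

**(F4) Bivariate testing²³.** Let $I$ be a subset of a field with $|I|\ge20H$. Take two functions on $I^2$, one of degree at most $H$ on every row and the other of degree at most $H$ on every column. If they disagree on less than $1/100$ of $I^2$, then some polynomial of degree at most $H$ in each variable agrees with both outside a fraction less than $1/50$.

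**Reductions.** A *reduction* $\Psi\mapsto\Psi'$ comes with three objects:

- a randomized encoder, taking satisfying assignments $x$ of $\Psi$ to satisfying assignments $x'$ of $\Psi'$;
- a map $\Phi$ from sets of new variables to sets of old variables;
- a simulator that, given $S$ and $x|_{\Phi(S)}$, samples exactly the law of $x'|_S$.

All run in polynomial time. The reduction has *type* $\eta'\to\eta$ if $\Phi(S)$ is $\eta$-sparse whenever $S$ is $\eta'$-sparse. Reductions and their types compose.

Call a reduction *$(r,r')$-local* if each new variable is a fixed function of at most $r$ old variables, and each old variable is used by at most $r'$ new ones. Let $\Phi(S)$ be the set of old variables used by $S$. Such a reduction has type

$$\eta\to r'\eta^{1/r}.\tag{4}$$

Indeed, if $V_0\subseteq\Phi(S)$, choose for each $v\in V_0$ a member of $S$ that uses it. There are at most $(r')^{|V_0|}$ possible choices, and each involves at least $|V_0|/r$ distinct variables.

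**Lemma 3.** *Fix $s\ge2$. Consider systems whose constraints involve at most eight variables, and whose degrees, symbol lengths and circuit sizes are at most $s$. They have an $(8,s^C)$-local reduction to standard systems. It increases the number of constraints by a factor at most $s^C$ and decreases the gap by at most an absolute constant factor.*

*Proof.* This is the usual composition step²¹. Encode all symbols with one binary code of length $O(s)$ and constant relative distance. For each constraint, apply (F1) to the circuit checking that its blocks are codewords of a satisfying tuple. Repeat constraints so that every tester has the same size up to a factor of two, and then apply (F2).

For soundness, decode each block to a nearest codeword. If the decoded symbols violate a constraint, its blocks have constant relative distance from every accepted input. A constant fraction of its tester's constraints then fail.

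For locality, each final variable is a code bit or auxiliary variable of one tester, so it depends on at most eight symbols. Each symbol takes part in at most $s$ testers. As $s$ is fixed, the auxiliary values can be read from a table. ∎

**Masking.** The next reduction strengthens secrecy. Its loss in the gap does not depend on the amount of strengthening.

**Lemma 4.** *There are absolute constants $c_0,C_0>0$ such that, for each fixed integer $h\ge1$, there is a reduction $M_h$ between standard systems with these properties. It increases the number of constraints by a factor $(2h)^{O(1)}$. It satisfies $\mathrm{gap}'\ge c_0\,\mathrm{gap}$. It has type $\eta\to\eta^{h/32}$ whenever*

$$h\le h(\eta):=\lfloor\tfrac12\eta^{-1/(32C_0)}\rfloor.$$

*Proof.* Put $H=2|\Sigma|h$. Take a field $\mathbb F$ of characteristic two with $21H\le|\mathbb F|\le42H$, and identify $\Sigma$ with a subset of it.

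Replace each constraint by three equations $Q_e(x_u,x_v)=0$ of total degree at most $2|\Sigma|$, where $u=v$ is allowed. Two express membership in $\Sigma$, and the third interpolates the constraint on $\Sigma^2$. The gap decreases by at most a factor of three.

*Encoding.* For each variable $v$, choose $f_v(\alpha,\beta)$ uniformly among polynomials of degree at most $h$ in each argument with $f_v(0,0)=x_v$. For each equation $e$, the polynomial $F_e=Q_e(f_u,f_v)$ vanishes at the origin. Choose $(A_e,A'_e)$ uniformly among pairs of degree at most $H$ in each argument that satisfy

$$F_e=\alpha A_e+\beta A_e'.$$

The new variables are the restrictions of all the $f_v$, $A_e$ and $A'_e$ to the lines $\alpha=z$ and $\beta=z$, for $z\in\mathbb F^*$. Each is stored as a univariate polynomial with the appropriate degree bound.

For each $e$ and each point of $(\mathbb F^*)^2$, a test reads the two lines through that point from each of $f_u,f_v,A_e,A'_e$. It checks that each pair agrees at the point, and that $Q_e(f_u,f_v)=\alpha A_e+\beta A_e'$ holds there.

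*Soundness.* Given any assignment to the lines, let $f_v^*$ be a polynomial of degree at most $h$ in each argument that is nearest to the row table of $v$. Decode $x_v=f_v^*(0,0)$.

Suppose fewer than $1/100$ of the tests for $e$ fail. By (F4), each of its four pairs of tables is within $1/50$ of a polynomial of the required degree. For $u$ and $v$, these polynomials must be $f_u^*$ and $f_v^*$, because distinct candidates agree on at most $1/10$ of the grid. Call the other two $A^*$ and $A'^*$.

The polynomial $Q_e(f_u^*,f_v^*)-\alpha A^*-\beta A'^*$ has total degree at most $2H+1$ and vanishes on more than $9/10$ of the grid. By the Schwartz–Zippel lemma it is zero. Evaluating at the origin gives $Q_e(x_u,x_v)=0$. Thus every violated equation fails at least $1/100$ of its tests.

*Simulation.* The *pool* of $v$ consists of the new variables belonging to $f_v$, or to $A_e$ or $A_e'$ for an equation $e$ involving $v$. Let $S_v$ be the part of $S$ in this pool, and set

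$$\Phi(S)=\{v:|S_v|>h\}.$$

For a set $L$ of lines, let $p_L$ be the product of their defining linear polynomials, normalized so that $p_L(0,0)=1$. This is possible because none of the lines contains the origin.

The simulator sets $\tilde x_v=x_v$ on $\Phi(S)$ and $\tilde x_v=0$ elsewhere. It draws $\tilde f_v$ uniformly with $\tilde f_v(0,0)=\tilde x_v$. For the analysis, define $f_v=\tilde f_v$ on $\Phi(S)$. For other $v$, define $f_v=\tilde f_v+x_vp_L$, where $L$ is the set of at most $h$ lines underlying $S_v$. The $f_v$ have the encoder's joint law, and $f_v=\tilde f_v$ on every line underlying $S_v$.

If all variables of $e$ lie in $\Phi(S)$, the simulator draws $(A_e,A_e')$ as the encoder does. Otherwise, the set $L_e$ of lines revealed from $A_e$ or $A'_e$ has at most $h$ members. The polynomial

$$\tilde F_e=Q_e(\tilde f_u,\tilde f_v)-Q_e(\tilde x_u,\tilde x_v)\,p_{L_e}$$

vanishes at the origin and agrees with $F_e$ on $L_e$. The simulator draws a uniform solution of $\alpha\tilde A+\beta\tilde A'=\tilde F_e$ within the degree bounds.

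To compare the two draws, write $F_e-\tilde F_e=p_{L_e}J$. Since $J(0,0)=0$, splitting its monomials gives $J=\alpha J_1+\beta J_2$ without raising degrees. Adding $(p_{L_e}J_1,p_{L_e}J_2)$ is a bijection between the two solution sets and does not change their restrictions to $L_e$. Given all the $\tilde f_v$, the draws for different equations are independent. The simulated restrictions therefore have exactly the correct joint law.

*Type.* Each pool has at most $Ch$ members, and each new variable lies in at most two pools. If $V_0\subseteq\Phi(S)$, choose $h$ members of $S$ from each pool of $V_0$. There are at most $\binom{Ch}{h}^{|V_0|}$ possible choices, each involving at least $h|V_0|/2$ distinct variables. So this construction has type $\eta\to(C\sqrt\eta)^h$.

Finally, apply Lemma 3 with $s=(2h)^{O(1)}$. By (4), the combined type is

$$\eta\to\big((2h)^{C_0}\eta^{1/16}\big)^h.$$

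The right side is at most $\eta^{h/32}$ when $h\le h(\eta)$. ∎

**Proof of Proposition 1.** Fix $\eta_0\le1/2$ with $h(\eta_0)\ge64$. Define $\eta_{j+1}=\eta_j^{h(\eta_j)/32}$ and $b_j=\log(1/\eta_j)$. Then

$$b_j\ge2^j\log2,\qquad b_{j+1}\ge ce^{cb_j}.\tag{5}$$

Apply (F3) and then Lemma 3. The result is an $(r,r)$-local reduction between standard systems with $r\le2^{CT}$. Using the first bound in (5) once and the second twice, there is $J=O(\log\log T)$ with $r\eta_J^{1/r}\le\eta_0$.

Follow this reduction by $M_{h(\eta_{J-1})},\dots,M_{h(\eta_0)}$, in that order, and call the whole composition a *round*. By (4) and Lemma 4, a round has type $\eta_0\to\eta_0$. It also satisfies

$$\mathrm{gap}'\ge c\,c_0^J\sqrt T\min(\mathrm{gap},1/T).$$

Since $c_0^J\ge(\log T)^{-O(1)}$, we can fix an absolute constant $T$ such that $\mathrm{gap}'\ge2\min(\mathrm{gap},1/T)$. A round then increases the size by a constant factor.

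Starting from $\Psi$, first apply $M_{64}$ a total of $\lceil\log_2N\rceil$ times. Each application has type $\eta\to\eta^2$ for every $\eta\le\eta_0$, so together they have type $\eta_0\to2^{-N}$. The resulting system has polynomial size. If $\Psi$ is unsatisfiable, its gap is at least $N^{-O(1)}$.

Next apply $O(\log N)$ rounds. The size remains polynomial, the type remains $\eta_0\to2^{-N}$, and in the unsatisfiable case the gap reaches $\gamma=1/T$. This proves (a).

For (b), let $\mathcal D$ be the encoding of a fixed satisfying assignment. If $S$ is $\eta_0$-sparse, then $\Phi(S)$ is empty except with probability $N2^{-N}$. When it is empty, the composed simulator is exact and needs no values of the assignment. ∎

## Supplementary Note 4: The computational limit

**Proof of Theorem 3(a).** Let $c$ be a sufficiently small absolute constant, and suppose the conclusion fails for some method and some $b$. Then for every large $G$ there is a pair $n,t\le G^b$ at which the method achieves $\mathcal E_2<c/t^2$ with probability greater than $1/2$, on every well-expressed population.

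We use the method to decide 3-colourability of graphs of maximum degree four, which is NP-complete²⁴. After deleting isolated vertices, such a graph is a standard system $\Psi$ with $N$ variables. Compute $\Psi^*$ by Proposition 1.

Make two copies $v_1,v_2$ of each variable of $\Psi^*$, on *sides* 1 and 2. Replace each constraint on $(u,v)$ by the same constraint on $(u_1,v_2)$ and the equality $v_1=v_2$. Every constraint now joins the two sides. If $\Psi$ is unsatisfiable, the new gap is at least $\gamma/2$.

*The population.* Create one gene $X_{w\sigma}$ for each copy $w$ and each $\sigma\in\Sigma$, and three marker genes $Z_0,Z_1,Z_2$. Then $G=N^{O(1)}$, and instances with bounded $N$ or $G$ can be decided directly.

Suppose $\Psi$ is satisfiable, and put $a=\eta_0/(2t)$. Let $P$ be an equal mixture of three cell types, with all unspecified genes equal to zero.

- In type $i\in\{1,2\}$, the marker $Z_i$ and all genes on side $i$ equal $1$.
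- In type $0$, draw a fresh $x\sim\mathcal D$ and give both copies of each variable its value. Set $Z_0=1$ and $X_{w\sigma}=a\mathbf 1\{x_w=\sigma\}$.

Every gene equals $1$ with probability at least $1/3$ and equals $0$ with probability at least $1/3$. Hence $P$ is well expressed.

*Simulating the counts.* Types 1 and 2 are explicit, as are the markers. In a cell of type 0, draw independent $K_w\sim\mathrm{Poi}(\eta_0/2)$ and set $Y_{w\sigma}=K_w\mathbf 1\{x_w=\sigma\}$.

Only the values of variables having a copy with $K_w>0$ are needed. These variables form an $\eta_0$-sparse set that is independent of $x$. Proposition 1 therefore simulates all $n$ cells, without a satisfying assignment, with total variation error at most $nN2^{-N}$ plus numerical error. For large $N$ the total is below $1/10$.

*Decoding.* For a copy $w$ on side $i$, define

$$\Delta_w=\sum_\sigma X_{w\sigma}-|\Sigma|Z_i-aZ_0.$$

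For a constraint $e$ on $(u,w)$, define

$$\Lambda_e=4\Delta_u^2+4\Delta_w^2+4|\Sigma|^2\sum_{(\sigma,\sigma')\text{ forbidden by }e}X_{u\sigma}X_{w\sigma'}.$$

This quadratic polynomial vanishes on all three cell types, and the absolute values of its coefficients sum to at most a constant. Thus $\hat P\Lambda_e\le C\mathcal E_2$.

Given any nonnegative vector, label each $w$ by a symbol maximizing $X_{w\sigma}$. Nonnegativity gives

$$|\Sigma|\max_\sigma X_{w\sigma}\ge aZ_0-|\Delta_w|.$$

Suppose these labels violate $e$. Either one of $|\Delta_u|,|\Delta_w|$ is at least $aZ_0/2$, or a forbidden product is at least $a^2Z_0^2/(4|\Sigma|^2)$. All terms of $\Lambda_e$ are nonnegative, so

$$a^2Z_0^2\,\mathbf 1\{e\text{ is violated}\}\le\Lambda_e.$$

If $\mathcal E_2<c/t^2$, then $\hat PZ_0^2\ge1/4$. If, in addition, every output vector violated at least a fraction $\gamma/2$ of the constraints, averaging over vectors and constraints would give

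$$a^2\gamma/8\le C\mathcal E_2<Cc/t^2.$$

This is false for $c$ small enough. Some output vector therefore violates a fraction less than $\gamma/2$.

*The decision procedure.* For every pair $n,t\le G^b$, simulate the counts, run the method within its time bound, and decode all output vectors. Accept if some labelling violates a fraction less than $\gamma/2$ of the constraints.

An unsatisfiable instance is never accepted. A satisfiable one is accepted with probability at least $2/5$. Hence NP = RP, a contradiction. ∎

**Proof of Theorem 3(b).** Use the same two-sided system and decision procedure, without markers. Put $\delta=\eta_0/(2|\Sigma|\sqrt t)$ and define the population by

$$X_{w\sigma}=\tfrac12+\delta\,\mathbf 1\{x_w=\sigma\},\qquad x\sim\mathcal D.$$

Let $\nu_\sigma$ be the law of the $|\Sigma|$ counts at a copy with label $\sigma$. By Pinsker's inequality, it is within total variation distance $\delta\sqrt t$ of the product of $\mathrm{Poi}(t/2)$ laws. The pointwise minimum of the $\nu_\sigma$ therefore has mass at least $1-\eta_0/2$.

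Independently for each copy, its counts can thus be drawn without its label, except on an event of probability at most $\eta_0/2$ that does not depend on the label. These laws have constant dimension and can be tabulated to the required accuracy in polynomial time. Proposition 1 again simulates the data.

Given a real output vector, put $s_{w\sigma}=(X_{w\sigma}-\frac12)/\delta$ and $\Delta_w=\sum_\sigma s_{w\sigma}-1$. Label $w$ by a symbol maximizing $|s_{w\sigma}|$. As before,

$$\mathbf 1\{e\text{ is violated}\}\le4\Delta_u^2+4\Delta_w^2+(2|\Sigma|)^4\sum_{(\sigma,\sigma')\text{ forbidden by }e}s_{u\sigma}^2s_{w\sigma'}^2.$$

The right side vanishes on the population. As a polynomial in $X$, it has degree at most four, and its coefficients have absolute sum $O(\delta^{-4})=O(t^2)$. Averaging shows that some output vector violates at most a fraction $Ct^2\mathcal E_4$ of the constraints. The rest of the argument is unchanged. ∎

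**Proof of the Corollary.** For the upper bound, apply Theorem 2 with $t=\lceil B^{1/5}\rceil$ and $n=\lfloor B/t\rfloor$.

For the lower bound, Theorem 3(a), applied with exponent $b+1$, gives expected error at least $c/t^2$. Theorem 1 and monotonicity in $n$ give expected error at least $c/\sqrt n\ge c\sqrt{t/B}$. The larger of $t^{-2}$ and $\sqrt{t/B}$ is at least their weighted geometric mean,

$$(t^{-2})^{1/5}\big(\sqrt{t/B}\big)^{4/5}=B^{-2/5}.\qquad∎$$
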